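# A Jury Theorem for Correlated LLM Annotators, With or Without Gold Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate a large panel of dependent annotators can be, and whether gold labels are needed to reach that accuracy. The setting is the correlated Dawid–Skene model, in which $K$ votes are the signs of Gaussian utilities. The correlation matrix is arbitrary, except that a share $\lambda>0$ of each rater's noise is private. Suppose the squared Mahalanobis distance between the classes is at least $K^\beta$. We first show that the worst-case error of optimal aggregation is $K^{-\psi+o(1)}$, where

$$\psi=\frac{\min\{2\lambda\beta,\ \beta-1+2\lambda\}_+}{2(1-\lambda)}.$$

Condorcet's conclusion therefore survives arbitrary correlation, at a polynomial rate, with a phase transition at $\lambda=1/2$. We then show that the same exponent is attained from polynomially many unlabelled items, without gold labels, document features, conditional independence or a correct majority. Finally, when the squared distance is proportional to $K$, every sufficiently large panel is identified from its votes and can be estimated at the parametric rate in polynomial time.

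## 1 Introduction

The usual case for pooling annotators is Condorcet's jury theorem. For conditionally independent raters it is well understood. The optimal rule is a weighted vote, and its error is exponentially small in the panel's total competence [4]. The weights can be identified and learned without gold labels [10, 2, 22].

Large language models (LLMs) are not independent. Kohli [11] finds that nine LLM judges carry about two effective votes, and that reweighting them helps little. Bouyamourn and Spirling [6] model such dependence with a correlated Dawid–Skene model, a probit latent class model in the tradition of Uebersax [21]. They observe that an accurate panel and a merely dependent panel both produce agreement. They conclude that the analyst needs one of three further inputs: gold labels, raters that are independent or have a correct majority, or a valid model of the items.

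This leaves two questions. When do correlated votes contain the truth? And when they do, can it be extracted from the votes alone? We answer both for large panels in the model of [6].

Earlier answers restrict the dependence or the rule. Jury theorems for correlated voters study majority-type rules under limits on the average correlation [12, 17]. Clemen and Winkler [9] treat correlated Gaussian experts who report real numbers. Li and Hai [14] analyze exchangeable committees with a Gaussian common shock. Balasubramanian et al. [3] give Curie–Weiss examples in which the Bayes rule is consistent and the rule that assumes independence is not. The closest unsupervised result we know is due to Lee and Gu [13]. They recover a probit latent class model whose correlation matrix is block diagonal, with an error bound that requires the blocks to be small relative to the panel. A single bias shared by all the LLMs falls outside that setting.

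We impose no sparsity, block structure, low rank or exchangeability. Theorem 1 gives the exact worst-case error exponent when the parameters are known. Theorem 2 attains it without gold labels. Theorem 3 gives exact identification and an efficient estimator when the signal is proportional to the size of the panel. None of these results excludes a null set of parameters. All proofs are in Appendix A.

## 2 Problem Setup: Aggregation under arbitrary correlation

There are $I$ independent items and $K$ raters. An item has an unobserved label $c\sim\text{Bernoulli}(\pi)$, and its votes are generated by

$$z\mid c=d\ \sim\ \mathcal N(\mu_d,R),\qquad y_j=\mathbf 1[z_j>0],$$

where $R=(\rho_{ij})$ is a correlation matrix. Rater $j$ has sensitivity $\Phi(\mu_{1j})$ and specificity $\Phi(-\mu_{0j})$. Write $\theta=(\pi,\mu_0,\mu_1,R)$ and $\delta=\mu_1-\mu_0$.

### 2.1 Assumptions on the panel

Fix $\lambda\in(0,1)$, $M\ge1$ and $\pi_*\in(0,1/2)$.

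**Assumption 1** (Private noise). *Every eigenvalue of $R$ is at least $\lambda$.*

Equivalently, each utility contains an independent noise term of variance $\lambda$. The remaining noise may be shared in any pattern.

**Assumption 2** (Weak competence). *$\pi_*\le\pi\le1-\pi_*$, and $-M\le\mu_{0j}\le\mu_{1j}\le M$ for every $j$.*

No rater is perfect, and none responds to the label in the wrong direction. Raters may be biased or uninformative.

Let $\Theta_K$ be the set of parameters satisfying both assumptions. Constants $C$ may depend on $\lambda,M,\pi_*$ and on other quantities fixed in a statement, but never on $K$, $I$ or $\theta$.

### 2.2 Signal and error

Let $P_d$ be the law of the votes in class $d$. With known parameters, the best rule is the posterior classifier of [6]. We denote its error, and the signal of the panel, by

$$\mathsf{Err}(\theta)=\sum_y\min\{\pi P_1(y),\,(1-\pi)P_0(y)\},\qquad D^2=\delta^\top R^{-1}\delta .$$

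No number of gold labels on other items brings the error on a new item below $\mathsf{Err}(\theta)$. An analyst who saw the utilities could achieve error $\Phi(-D/2)$ by cancelling the shared noise linearly. Our problem is to find how much of that cancellation survives when only signs are seen.

## 3 The Jury Theorem

### 3.1 The error exponent

For $0<\beta\le1$, define

$$\psi(\beta,\lambda)=\begin{cases}\dfrac{\beta\lambda}{1-\lambda}, & \lambda\ge 1/2,\\[2mm] \dfrac{(\beta-1+2\lambda)_+}{2(1-\lambda)}, & \lambda\le 1/2.\end{cases}$$

**Theorem 1** (Jury theorem).

*(i) As $K\to\infty$,*
$$\sup\{\mathsf{Err}(\theta):\ \theta\in\Theta_K,\ D^2\ge K^\beta\}=K^{-\psi(\beta,\lambda)+o(1)}.$$

*(ii) If $\lambda>1/2$, then $\mathsf{Err}(\theta)\le C/D^2$ for every $K$ and every $\theta\in\Theta_K$.*

*(iii) If $\lambda\le1/2$, there are panels with $D\to\infty$ and $\mathsf{Err}\to1/2$. If $\beta<1-2\lambda$, they can be chosen with $D^2\ge K^\beta$.*

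When most of the noise is private, the votes reveal the label whenever the utilities would. When most of it is shared, a guarantee requires $D^2$ to exceed roughly $K^{1-2\lambda}$. The obstacle is unanimity. A family of raters that votes unanimously hides the size of its common shock, and that size may be needed to cancel the noise elsewhere in the panel.

### 3.2 Correlation does not impose a ceiling

Suppose all correlations equal $\rho$, and the $\delta_j$ have mean $\bar\delta$ and variance $s_\delta^2$ across raters. Then

$$D^2=\frac{K\bar\delta^{\,2}}{1+(K-1)\rho}+\frac{Ks_\delta^2}{1-\rho}.\tag{1}$$

The first term has the form of the effective sample size used in [11], and it is bounded. The second grows linearly as soon as the raters differ in skill. The same happens for every $R$.

**Corollary 1** (Heterogeneous raters). *Fix any sequence of matrices satisfying Assumption 1. Draw the pairs $(\mu_{0j},\mu_{1j})$ independently, subject to Assumption 2, with $\operatorname{Var}\delta_j$ bounded away from zero. Then there is $\zeta>0$ such that, with probability tending to one, $D^2\ge\zeta K$ and*
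$$\mathsf{Err}\le K^{-\lambda/(1-\lambda)+o(1)}.$$
*If all correlations equal a fixed $\rho\in(0,1)$, then on the same event $\mathsf{Err}=K^{-(1-\rho)/\rho+o(1)}$.*

The first simulation in [6] has $\rho=0.3$ and accuracies uniform on $[0.7,0.9]$. It finds no gain from modelling correlation at $K=8$. As $K$ grows in that design, the error of majority vote stays bounded away from zero, while the optimal error is $K^{-7/3+o(1)}$.

In general, reweighting the votes cannot deliver this gain.

**Proposition 1** (Weighted votes are not enough). *For each $\rho\in(0,1)$ there are equicorrelated panels, with all sensitivities and specificities above one half, for which $\mathsf{Err}\to0$ while the smallest error of any rule $\mathbf 1[\sum_jw_jy_j>t]$ stays bounded away from zero.*

## 4 Aggregation Without Gold Labels

For a set $S$ of raters, let $m_S(\theta)$ be the probability that all of them vote 1. Let $\hat m_S$ be the corresponding frequency among the $I$ unlabelled items. Define

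$$\Delta_k(\theta,\theta')=\max_{|S|\le k}|m_S(\theta)-m_S(\theta')|.$$

### 4.1 Attaining the exponent

The following rule uses a constant $k=k(\lambda,M,\pi_*)$ and does not need to know $\beta$.

1. Choose $\hat\theta\in\Theta_K$ to minimize $\max_{|S|\le k}|m_S(\hat\theta)-\hat m_S|$.
2. For each subpanel $T$, let $f_T(y)$ be the class under which the votes of $T$ are more likely according to $\hat\theta$.
3. Return $\mathbf 1[E_Tf_T(y)>1/2]$, where $T$ contains each rater independently with probability $(\log K)^{-4}$.

**Theorem 2** (Gold labels do not change the exponent). *Suppose $I\ge K^{1+8/(1-\lambda)}$. Uniformly over $\theta\in\Theta_K$ with $D^2\ge K^\beta$, this rule mislabels a new item with probability at most $K^{-\psi(\beta,\lambda)+o(1)}$.*

The theorem includes panels in which every rater's edge over chance tends to zero while the shared noise remains large. Its proof shows that the votes determine the parameters of all but $O(\log^3K)$ raters to polynomial precision. Step 3 removes the influence of the exceptions without locating them.

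### 4.2 Exact identification and efficient estimation

More is true in the regime of Corollary 1.

**Theorem 3** (Identification). *For each $\zeta>0$ there are $K_0,k,C$ such that the following hold whenever $K\ge K_0$, $\theta\in\Theta_K$ and $D^2\ge\zeta K$.*

*(i) For every $\theta'\in\Theta_K$, we have $\|\theta-\theta'\|_\infty\le C\Delta_k(\theta,\theta')$.*

*(ii) An estimator computed from the votes alone, in time polynomial in $K$ and $I$, satisfies*
$$\|\hat\theta-\theta\|_\infty\le C\sqrt{(\log K)/I}$$
*with probability at least $1-K^{-1/(1-\lambda)}$.*

*(iii) On that event, if $I/(K^2\log K)$ is large enough, the plug-in posterior classifier has error at most $\mathsf{Err}(\theta)+CK\sqrt{(\log K)/I}$.*

The rate in (ii) is the usual rate when every item has a gold label. The classifier in (iii) requires two integrals of log-concave functions, which can be approximated in randomized polynomial time [16].

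**Why the votes suffice.** By Ramsey's theorem, any large panel contains a large, nearly exchangeable group. The vote share of that group reveals the distribution of a single latent score. Shared error contributes a Gaussian term to this score and the label contributes a two-point term, and the two can be separated. Most of the proof consists of showing that the separation persists when the group is only approximately exchangeable and its raters are arbitrarily weak.

## 5 Conclusion

In the correlated Dawid–Skene model, the worst-case error of a large panel is governed by its Mahalanobis signal and its share of private noise. Gold labels do not improve the exponent, and none of the three identification assumptions of [6] is needed to attain it.

The results have three limits. First, they use the Gaussian form of the shared error. A shared two-valued bias could pass for the label, so the warnings of Albert and Dodd [1] about misspecification still apply. Second, the constants in Theorems 2 and 3, including the degree of the running time, come from compactness arguments and may be very large. We claim nothing for a panel of nine judges. Third, the rule in Theorem 2 uses polynomially many items, but we have not shown that it can be computed in polynomial time.

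## A Proofs

Write $\mathsf{Ov}=\sum_y\min\{P_0(y),P_1(y)\}$ for the overlap of the two classes. Then $\pi_*\mathsf{Ov}\le\mathsf{Err}\le\mathsf{Ov}$, and $\mathsf{Err}=\mathsf{Ov}/2$ when $\pi=1/2$.

### A.1 Upper bounds in Theorem 1

We use two classical results.

- **Prékopa [19].** Marginals of log-concave functions are log-concave.
- **Brascamp–Lieb [7, 5].** If a probability density on an open convex set is $e^{-U}$, with $U\in C^2$ and $\nabla^2U\succ0$, then $\operatorname{Var}f\le E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$ for bounded $f\in C^1$.

**Proposition 2** (Finite panels). *Fix $\lambda'\in(0,\lambda)$. For every $\theta\in\Theta_K$ with $D>0$,*

$$\mathsf{Ov}\le\begin{cases}C\,D^{-2\lambda'/(1-\lambda')},&\lambda'\ge1/2,\\ C\,\big(K^{1-2\lambda'}/D^2\big)^{1/(2-2\lambda')},&\lambda'<1/2.\end{cases}$$

Letting $\lambda'\uparrow\lambda$ gives the upper bound in Theorem 1(i). Taking $\lambda'=1/2$ gives Theorem 1(ii).

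*Proof.* **A continuous label.** Draw $t\in(0,1)$ with density proportional to $e^{-t^2/2}$. This density is at least $e^{-1/2}$. Generate votes from $z\sim\mathcal N(\mu_0+t\delta,R)$. By Prékopa's theorem, $P(y\mid t)$ is log-concave in $t$, so it is at least $\min\{P_0(y),P_1(y)\}$. Every estimator $\hat t(y)$ therefore satisfies

$$P(|t-\hat t|\ge1/4)\ \ge\ \tfrac12e^{-1/2}\,\mathsf{Ov}\ \ge\ \mathsf{Ov}/4.\tag{2}$$

It remains to estimate $t$ well.

**Curvature of the posterior.** Choose $\Lambda$ with $\Lambda\Lambda^\top=R/\lambda-\mathrm{Id}$, and let $A=[\,\delta/\sqrt\lambda,\ \Lambda\,]$. With $w$ and $\varepsilon$ independent standard normal vectors, we can write

$$z/\sqrt\lambda=s+\varepsilon,\qquad s=\mu_0/\sqrt\lambda+Ax,\qquad x=(t,w).$$

The rows of $A$ have norm at most $C$. The posterior density of $x$ is proportional to $e^{-|x|^2/2}\prod_j\Phi((2y_j-1)s_j)$ on $\{0<t<1\}$. The Hessian of its negative logarithm is

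$$H=\mathrm{Id}+A^\top\operatorname{diag}(h_j)A,\qquad h_j=h((2y_j-1)s_j),\qquad h=-(\log\Phi)''.$$

The function $h$ is positive and continuous, tends to 1 at $-\infty$, and satisfies $h(r)\ge r\phi(r)$ for $r>0$. Hence $1/h(r)\le Ce^{r^2/2}$.

Put $L=(1-\lambda')/\lambda'$ and $X_j=\exp(s_j^2/(2L))$. Given $t$, the variable $s_j$ is normal with bounded mean and variance $(1-\lambda)/\lambda<L$. Thus

$$EX_j\le C,\qquad 1/h_j\le CX_j^L.$$

Let $v=\sqrt\lambda\,R^{-1}\delta/D^2$. Then $A^\top v=(1,\Lambda^\top v)$ and $|v|^2+|\Lambda^\top v|^2=D^{-2}$. For any set $B$ of raters, the first coordinate vector decomposes as

$$e_1=x_B+A^\top(v\mathbf 1_{B^c}),\qquad x_B=A^\top(v\mathbf 1_B)-(0,\Lambda^\top v).$$

Let $Q=e_1^\top H^{-1}e_1=\sup_\xi\langle e_1,\xi\rangle^2/(\xi^\top H\xi)$. By Cauchy–Schwarz,

$$Q\le|x_B|^2+\sum_{j\notin B}\frac{v_j^2}{h_j}\le\frac2{D^2}+C|B|\sum_{j\in B}v_j^2+C\sum_{j\notin B}v_j^2X_j^L.\tag{3}$$

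This bound is pointwise, so $B$ may depend on $x$.

**The case $\lambda'\ge1/2$.** Let $p=2/L\ge2$ and $B=\emptyset$. Minkowski's inequality gives $\|Q\|_{p/2}\le CD^{-2}$.

Let $\hat t$ be the posterior median of $t$, and let $f=\operatorname{sign}(t-\hat t)|t-\hat t|^{p/2}$. The posterior median of $f$ is zero, and a mean lies within one standard deviation of a median. Therefore

$$\begin{aligned}E|t-\hat t|^p&\le2E\operatorname{Var}(f\mid y)\\&\le\tfrac{p^2}2E\big[|t-\hat t|^{p-2}Q\big]&&\text{[Brascamp–Lieb]}\\&\le\tfrac{p^2}2\big(E|t-\hat t|^p\big)^{1-2/p}\|Q\|_{p/2}.&&\text{[Hölder]}\end{aligned}$$

So $E|t-\hat t|^p\le CD^{-p}$. Markov's inequality and (2) give the claim.

**The case $\lambda'<1/2$.** Now $L>1$. For $a\ge1$, let $\Omega=\{\sum_jX_j<aK\}$. This set is convex in $x$, and $P(\Omega^c)\le C/a$. Apply Brascamp–Lieb to the posterior restricted to $\Omega$, with $\hat t=E[t\mid y,\Omega]$, or with any $\hat t$ if $\Omega$ is null. This gives

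$$E[(t-\hat t)^2\mathbf 1_\Omega]\le E[Q\mathbf 1_\Omega].$$

Take $u=(aK)^{\lambda'}$ and $B=\{j:X_j>u\}$. On $\Omega$ we have $|B|\le aK/u$. Also $P(j\in B)\le C/u$ and $E[X_j^L\mathbf 1_{j\notin B}]\le Cu^{L-1}$. By (3),

$$E[Q\mathbf 1_\Omega]\le\frac C{D^2}\Big(1+\frac{aK}{u^2}+u^{L-1}\Big)\le\frac{C(aK)^{1-2\lambda'}}{D^2}.$$

Hence (2) gives $\mathsf{Ov}\le C/a+C(aK)^{1-2\lambda'}/D^2$. Choose $a=(D^2/K^{1-2\lambda'})^{1/(2-2\lambda')}$. If this value is below one, the claim is trivial. □

### A.2 Lower bounds in Theorem 1

Take $\pi=1/2$. A panel with fewer than $K$ raters can be padded with independent uninformative raters, which changes neither $D$ nor $\mathsf{Ov}$.

**One family.** Let $n$ raters have common correlation $\rho$, so that $z_j=\mu_{dj}+\sqrt\rho\,W+\sqrt{1-\rho}\,\varepsilon_j$. In either class, they all vote 1 if

$$\sqrt\rho\,W>M+\sqrt{2(1-\rho)\log n}\quad\text{and}\quad\min_j\varepsilon_j\ge-\sqrt{2\log n}.$$

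The two events are independent, and the second has probability tending to one. Thus

$$\mathsf{Ov}\ge n^{-(1-\rho)/\rho+o(1)}.\tag{4}$$

Orthant probabilities increase with the correlations [20], so (4) also holds when all correlations are at least $\rho$.

Take $\rho=1-\lambda$ and $n=2\lceil\lambda K^\beta/2\rceil$. Give half the raters $(\mu_{0j},\mu_{1j})=(-1,1)$ and the other half $(0,0)$. By (1), $D^2\ge n/\lambda\ge K^\beta$. Then (4) proves the lower bound in (i) when $\lambda\ge1/2$ or $\beta=1$.

**Many families.** Let $\lambda\le1/2$. Take $J$ families of $n=\lfloor K/J\rfloor$ raters each, where $J$ and $n$ will both exceed a fixed power of $K$. Set

$$\rho=1-\lambda,\qquad\sigma^2=\lambda+\rho/J,\qquad b=1/\log K.$$

A rater in family $i$ has utility $\tfrac12+x_i+\sigma\varepsilon$, where $\varepsilon$ is private and

$$x_i=\sqrt\rho\,(W_i-\bar W)+cb/J.$$

Here the $W_i$ are independent standard normals with average $\bar W$. The utilities have unit variance in each class, $R\succeq\sigma^2\mathrm{Id}$, and $R\mathbf 1=\sigma^2\mathbf 1$. So the panel satisfies both assumptions, and $D^2\ge nb^2/J$.

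In class $d$, the vector $x$ lies on the hyperplane $\sum_ix_i=db$. Its density there is proportional to $\exp(-|x-(db/J)\mathbf 1|^2/(2\rho))$, with the same constant in both classes. Map the first hyperplane into the second by adding $b$ to the largest coordinate of $x$. Off a null set, this map is injective and is piecewise a translation. The class-1 density at the image, divided by the class-0 density at $x$, is at least

$$\exp\big(-(2b\max_ix_i+b^2)/(2\rho)\big).$$

Let $T=\sigma\sqrt{2\log n}$ and $G=\{T-\tfrac12\le\max_ix_i\le(\log K)^{2/3}\}$. On $G$ the density ratio is at least $1-o(1)$. Both at $x\in G$ and at its image, the affected family votes 1 unanimously with probability at least $1-n\Phi(-\sqrt{2\log n})=1-o(1)$. All other votes have the same conditional law at the two points. Integrating over $G$ gives $\mathsf{Ov}\ge(1-o(1))P(G\mid c=0)$.

Put $q=\Phi(-(T-\tfrac14)/\sqrt\rho)$. In class 0, the events $\sqrt\rho\,\bar W>\tfrac14$ and $\max_ix_i>(\log K)^{2/3}$ have probability smaller than every power of $1/K$. Therefore

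$$\mathsf{Ov}\ge(1-o(1))(1-e^{-Jq})-K^{-\omega(1)}.$$

For $\beta<1$, take $J=\lfloor K^{(1-\beta)/2}/(2\log K)\rfloor$. Then $D^2\ge K^\beta$ and $q=n^{-\lambda/(1-\lambda)+o(1)}$, so

$$Jq=K^{(1-2\lambda-\beta)/(2-2\lambda)+o(1)}.$$

This completes (i), and it shows that $\mathsf{Ov}\to1$ when $\beta<1-2\lambda$.

For $\lambda=1/2$, take $J=\lfloor\sqrt K\,e^{-\ell}\rfloor$ with $\ell=(\log K)^{1/3}$. Then $D^2\ge e^{2\ell}/(2\log^2K)\to\infty$. Here $T^2=\log n+o(1)$, so $q\ge e^{T/2}/(CnT)$ and $Jq\ge e^{T/2-2\ell}/(CT)\to\infty$. Again $\mathsf{Ov}\to1$, which completes (iii). □

### A.3 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Let $\Pi$ project onto the eigenspaces of $R$ with eigenvalue at most 2. Since $\operatorname{tr}R=K$, its rank is at least $K/2$. We have

$$D^2\ge\tfrac12|\Pi\delta|^2,\qquad E|\Pi\delta|^2\ge\tfrac K2\min_j\operatorname{Var}\delta_j.$$

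The coordinates of $\delta$ are independent and bounded, so $\operatorname{Var}|\Pi\delta|^2\le C(|E\delta|^2+\|\Pi\|_F^2)\le CK$. By Chebyshev's inequality, $D^2\ge\zeta K$ with probability tending to one. Proposition 2 gives the upper bound. In the equicorrelated case, apply it with $\lambda=1-\rho$ and combine it with (4). □

*Proof of Proposition 1.* Give half the raters the means $(-\tfrac12,\tfrac14)$ and half the means $(-\tfrac14,1)$. By (1) and Proposition 2, $\mathsf{Err}\to0$.

Given the class $d$ and the common shock, the votes are independent. The two types vote 1 with probabilities

$$\big(\Phi(x),\ \Phi(x+a_d/\sqrt{1-\rho})\big),\qquad a_0=\tfrac14,\quad a_1=\tfrac34,$$

where $x$ is a nondegenerate normal variable. The class-1 curve is a concave graph from $(0,0)$ to $(1,1)$. The class-0 curve lies strictly between it and the diagonal, and hence in the interior of its convex hull. We can therefore choose a compact arc $\gamma_0$ of the class-0 curve, and compact arcs $\gamma_1,\dots,\gamma_l$ of the class-1 curve, so that any choice of one point from each of $\gamma_1,\dots,\gamma_l$ has convex hull containing $\gamma_0$.

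The conditional mean of $\sum_jw_jy_j-t$ is an affine function of the point on the curve. So it is either nonpositive throughout some $\gamma_i$ with $i\ge1$, or positive throughout $\gamma_0$.

On these arcs the vote probabilities are bounded away from 0 and 1. The centered sum $Z$ thus satisfies $EZ^4\le C(EZ^2)^2$, whatever the weights. Hölder's inequality gives $EZ_+=EZ_-\ge(EZ^2)^{1/2}/C$. By Cauchy–Schwarz, $P(Z\ge0)$ and $P(Z\le0)$ are both bounded below. Each arc has a fixed positive probability, so the error is bounded below. □

### A.4 Three elementary bounds

Primes denote quantities computed under $\theta'$.

**Lemma 1** (Single raters and pairs). *For $\theta,\theta'\in\Theta_K$, let $\omega_j=|\delta_j-\delta_j'|+\delta_j|\pi-\pi'|$. Then*

$$|\mu_{dj}-\mu_{dj}'|\le C(\Delta_2+\omega_j),\qquad|\rho_{ij}-\rho_{ij}'|\le C(\Delta_2+\omega_i+\omega_j).$$

*Proof.* Use the coordinates $(\pi,\mu_0,\delta,R)$. Replacing $\pi$ by $\pi'$ in $\theta$ changes $m_{\{j\}}$ by at most $C\delta_j|\pi-\pi'|$, and changes $m_{\{i,j\}}$ by at most $C(\delta_i+\delta_j)|\pi-\pi'|$. Both moments are Lipschitz in the means. The derivative of $m_{\{j\}}$ in $\mu_{0j}$ is bounded below, which gives the first bound. The derivative of $m_{\{i,j\}}$ in $\rho_{ij}$ is a mixture of bivariate normal densities. It is bounded below because $|\rho_{ij}|\le1-\lambda$, which gives the second. □

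**Lemma 2** (Perturbation). *Consider two Gaussian laws in at most $K$ dimensions, with covariances $\succeq(\lambda/2)\mathrm{Id}$. If their means and covariances differ entrywise by at most $\eta$, their total variation distance is at most $CK\eta$.*

*Proof.* Along the segment joining the parameters, the score has second moment $\dot\mu^\top R^{-1}\dot\mu+\tfrac12\operatorname{tr}[(R^{-1}\dot R)^2]\le CK^2\eta^2$. Integrate its $L^1$ norm along the segment. □

**Lemma 3** (Random subpanels). *Let $T$ contain each rater independently with probability $q$, and let $D_T^2$ be its signal. If $qD^2\ge320M^2/\lambda$, then $D_T^2\ge\lambda qD^2/80$ with probability at least $0.9$.*

*Proof.* The signal $D_T^2$ is the maximum of $\langle u,\delta\rangle^2/(u^\top Ru)$ over $u$ supported on $T$. In particular, it increases with $T$. Take $u=v\mathbf 1_T/q$ with $v=R^{-1}\delta/D^2$. Since $v^\top Rv=D^{-2}$ and $|v|^2\le1/(\lambda D^2)$,

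$$E\langle u,\delta\rangle=1,\qquad\operatorname{Var}\langle u,\delta\rangle\le\frac{4M^2}{\lambda qD^2},\qquad E[u^\top Ru]\le\frac1{\lambda qD^2}.$$

So each of the events $\langle u,\delta\rangle\ge1/2$ and $u^\top Ru\le20/(\lambda qD^2)$ has probability at least $0.95$. □

### A.5 Nearly exchangeable blocks

Consider sequences $\theta_n,\theta_n'\in\Theta_{K_n}$ and sets of raters $E_n$ with $|E_n|\to\infty$. Suppose we are given finitely many uniformly bounded functions of a rater, or of an unordered pair of raters. After passing to a subsequence and shrinking $E_n$, still with $|E_n|\to\infty$, each function converges uniformly on $E_n$ to a constant. To see this, round the values to precision $1/i$, use Ramsey's theorem to find $i$ raters on which the rounded values are constant, and let $i\to\infty$. This is the device behind spreading models [8]. We call it *refining*, and we refine without changing notation.

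A *block* is a sequence $E_n$ refined so that $\pi_n\to\pi$, $\mu_{du}\to\mu_d$ and $\rho_{uv}\to\rho$, and likewise under $\theta_n'$. Positive semidefiniteness and Assumption 1 give $0\le\rho\le1-\lambda$. Write

$$p_0=1-\pi,\quad p_1=\pi,\quad\sigma^2=1-\rho,\quad F(x)=\Phi(x/\sigma).$$

In the limit, the utilities in class $d$ are $V+\sigma\varepsilon_u$, with $V\sim\mathcal N(\mu_d,\rho)$. We allow $\rho=0$. Any $l$ raters of the block all vote 1 with limiting probability $E[F(V)^l]$.

We say that the *moments agree to order $o(e_n)$* if $\Delta_l(\theta_n,\theta_n')=o(e_n)$ for every fixed $l$.

**Lemma 4** (Test functions). *Let $\mathcal T$ be a finite sum of functionals $f\mapsto\int qf^{(i)}d\nu$, where each $q$ is a polynomial and each $\nu$ is a finite measure with all exponential moments. If $\mathcal T(F^l)=0$ for all $l\ge0$, then $\mathcal T(e^{\xi x})=0$ for all real $\xi$.*

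*Proof.* Polynomials are dense in every $C^i[0,1]$, and $F$ has bounded derivatives. So $\mathcal T(g\circ F)=0$ for every smooth $g$ on $[0,1]$. Every smooth compactly supported function on $\mathbb R$ has the form $g\circ F$. Apply this to smooth cutoffs of $e^{\xi x}$ and use dominated convergence. □

**Derivatives at an exchangeable point.** Let $\Psi(\nu,\Gamma)$ be the probability that all $l$ coordinates of $\mathcal N(\nu,\Gamma)$ are positive, and let $\partial_u=\partial/\partial\nu_u$. The function $\Psi$ is smooth for $\Gamma\succ0$. Its derivative in a covariance direction $\dot\Gamma$ is $\tfrac12\sum_{u,v}\dot\Gamma_{uv}\partial_u\partial_v\Psi$ [18]. When all means equal $\mu$ and all correlations equal $\rho$,

$$\Big(\sum_u\partial_u\Big)^i\Psi=E\big[(F^l)^{(i)}(V)\big],\qquad\sum_{u<v}\partial_u\partial_v\Psi=\tfrac12E\Big[(F^l)''(V)+\frac V{\sigma^2}(F^l)'(V)\Big].$$

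The second formula uses $F''(x)=-xF'(x)/\sigma^2$. When $e^{\xi x}$ replaces $F^l$, the two right-hand sides become $e^{\mu\xi+\rho\xi^2/2}$ times, respectively,

$$\xi^i\qquad\text{and}\qquad\frac{\xi^2+\mu\xi}{2\sigma^2}.\tag{5}$$

We also use the fact that the functions $e^{q(\xi)}$, for distinct real polynomials $q$ with $q(0)=0$, are linearly independent over the polynomials. This follows by comparing their growth at $+\infty$.

**Lemma 5** (An informative block). *Let $E_n$ be a block with $\mu_0<\mu_1$.*

*(a) If the moments agree to order $o(1)$, then $(\pi,\mu_0,\mu_1,\rho)=(\pi',\mu_0',\mu_1',\rho')$.*

*(b) Suppose $e_n\to0$ and the moments agree to order $o(e_n)$. If the prevalences and the parameters of the block differ by $O(e_n)$, then after refining they differ by $o(e_n)$.*

*Proof.* (a) The moments determine the law of the bounded variable $\Phi(V/\sigma)$, and hence the law of $V/\sigma$. Its Laplace transform is $e^{\rho\xi^2/(2\sigma^2)}\sum_dp_de^{\mu_d\xi/\sigma}$. Linear independence, together with $\mu_0<\mu_1$ and $\mu_0'\le\mu_1'$, identifies $\rho/(1-\rho)$, the $p_d$ and the $\mu_d$.

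(b) Refine so that the differences, divided by $e_n$, converge to constants $\dot p_d,\dot\mu_d,\dot\rho$. By Taylor's theorem, the derivative of every limiting moment in this direction is zero. Lemma 4 and (5) give

$$\sum_d\Big[\dot p_d+p_d\dot\mu_d\,\xi+p_d\dot\rho\,\frac{\xi^2+\mu_d\xi}{2\sigma^2}\Big]e^{\mu_d\xi}=0.$$

Both brackets must vanish identically. Reading off coefficients gives $\dot\rho=\dot\mu_d=\dot p_d=0$. □

### A.6 Proof of Theorem 2

**Proposition 3** (Almost all raters are identified). *There is an integer $k\ge2$ with the following property. Let $\theta,\theta'\in\Theta_K$ and $0<\tau\le1/2$, and suppose $\Delta_k(\theta,\theta')\le\tau/k$. Then, after deleting at most $k\log^3(1/\tau)$ raters, all means and correlations under $\theta$ and $\theta'$ differ by at most $C\tau^{1/4}$.*

*Proof.* **Skewness and kurtosis.** The cumulants of the label are

$$\kappa_2=\pi(1-\pi),\qquad\kappa_3=\kappa_2(1-2\pi),\qquad\kappa_4=\kappa_2(1-6\kappa_2).$$

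Rescale each utility to have unconditional variance one, which leaves the votes unchanged. Let $\nu$ and $\Gamma$ be the unconditional mean and covariance of the rescaled vector. In class $d$ its law is

$$\mathcal N\big(\nu+(d-\pi)g,\ \Gamma-\kappa_2gg^\top\big),\qquad g_j=\delta_j/\sqrt{1+\kappa_2\delta_j^2}.$$

Define

$$a_j=\kappa_3g_j^3,\quad b_j=\kappa_4g_j^4,\quad N_j=|a_j-a_j'|+|b_j-b_j'|,\quad\epsilon_j=\max(g_j,g_j').$$

As in the classical method of moments [15], the pair $(a_j,b_j)$ determines $(\pi,g_j)$ when $g_j>0$. Indeed, $w=\kappa_2g_j^2$ solves $b_j=a_j^2/w-2w^2$, and the right side has negative derivative in $w>0$. Next, $a_j/w^{3/2}=(1-2\pi)/\sqrt{\pi(1-\pi)}$, and this has negative derivative in $\pi$. So on $g_j>0$ the map is injective, avoids $(0,0)$, and has a smooth inverse.

By compactness, $|\pi-\pi'|+|g_j-g_j'|\le CN_j$ when $\epsilon_j=1$. By homogeneity in $(g_j,g_j')$, and since $\epsilon_j\le 2M$, in general

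$$\epsilon_j^4|\pi-\pi'|+\epsilon_j^3|g_j-g_j'|\le CN_j.\tag{6}$$

The formula for $g_j$ also gives $\omega_j\le C(|g_j-g_j'|+\epsilon_j|\pi-\pi'|)$. Since $|g_j-g_j'|\le\epsilon_j$ and $|\pi-\pi'|\le1$, (6) implies $\omega_j\le CN_j^{1/4}$. By Lemma 1, it suffices to show that at most $k\log^3(1/\tau)$ raters have $N_j>\tau$.

**Reduction to a block.** Suppose this fails for every $k$. Then there are $\theta_n,\theta_n',\tau_n$ with $\Delta_n(\theta_n,\theta_n')\le\tau_n/n$, for which more than $n\log^3(1/\tau_n)$ raters have $N_j>\tau_n$.

Sort these raters by the dyadic intervals containing $N_j$, $g_j$ and $g_j'$, treating $[0,\tau_n]$ as one interval. There are $O(\log^3(1/\tau_n))$ cells, so the largest cell $E_n$ has $|E_n|\to\infty$. Let $e_n=\min_{u\in E_n}N_u>\tau_n$. Then:

- $e_n\le N_u\le2e_n$ on $E_n$.
- The moments agree to order $o(e_n)$.
- The $g_u$ on $E_n$ are either all at most $e_n$, or positive and within a factor of two of one another. The same holds for the $g_u'$.

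Refine $E_n$ to a block.

**Informative limit.** Suppose $\mu_0<\mu_1$; the case $\mu_0'<\mu_1'$ is symmetric. Lemma 5(a) gives $e_n\to0$. The $\epsilon_u$ are bounded below, so (6) and Lemma 1 show that the prevalences and the parameters of the block differ by $O(e_n)$. By Lemma 5(b), they differ by $o(e_n)$. Since $a_u$ and $b_u$ are Lipschitz in the parameters, $N_u=o(e_n)$. This is a contradiction.

**Uninformative limit.** Otherwise $\epsilon:=\max_{u\in E_n}\epsilon_u\to0$. Since $e_n\le N_u\le C\epsilon_u^3$, we have $e_n\to0$, and for large $n$ the values $g_u$ and $g_u'$ cannot both be at most $e_n$. It follows that $\epsilon_u\ge\epsilon/2$ on $E_n$.

Refine so that

$$(a_u-a_u')/e_n\to\dot a,\qquad(b_u-b_u')/e_n\to\dot b.$$

Then $|\dot a|+|\dot b|\ge1$. Refine further so that either all $g_u\le e_n$ or $g_u/g_v\to1$ uniformly, and likewise for $g'$.

We claim that the mixed cumulants have the same limits. That is, for any indices in $E_n$, with repetition allowed,

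$$\frac{\kappa_3g_ug_vg_w-\kappa_3'g_u'g_v'g_w'}{e_n}\to\dot a,\qquad\frac{\kappa_4g_ug_vg_wg_x-\kappa_4'g_u'g_v'g_w'g_x'}{e_n}\to\dot b.\tag{7}$$

Along a subsequence, $\max_u|a_u|/e_n$ is either bounded or tends to infinity.

- If it is bounded, so is $\max_u|a_u'|/e_n$. The two third cumulants then equal $a_u+o(e_n)$ and $a_u'+o(e_n)$.
- If it tends to infinity, all ratios among the $a_u$ and $a_v'$ tend to one. The mixed cumulant is the signed geometric mean of $a_u,a_v,a_w$, whose three partial derivatives then tend to $1/3$. The mean value theorem gives the limit.

The argument for the fourth cumulants is the same. This proves (7).

Now take $S\subset E_n$ of fixed size, and restrict all parameters to $S$. The covariance derivative formula for $\Psi$ shows that the Taylor series of $m_S$ in $g$, at fixed $(\pi,\nu,\Gamma)$, is

$$e^{-\kappa_2(g\cdot\partial)^2/2}\,E\big[e^{(c-\pi)\,g\cdot\partial}\big]\,\Psi(\nu,\Gamma).$$

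Thus

$$m_S=\Big[1+\frac{\kappa_3}6(g\cdot\partial)^3+\frac{\kappa_4}{24}(g\cdot\partial)^4\Big]\Psi(\nu,\Gamma)+\mathrm{Rem}(\pi,g,\nu,\Gamma),\tag{8}$$

where $\mathrm{Rem}$ is smooth and vanishes to fifth order at $g=0$. Its derivatives are therefore $O(\epsilon^4)$ in $g$ and $O(\epsilon^5)$ in the other arguments. Write $\chi_S=|\nu-\nu'|+\|\Gamma-\Gamma'\|$. By (6),

$$|\mathrm{Rem}-\mathrm{Rem}'|\le C\big(\epsilon^4|g-g'|+\epsilon^5|\pi-\pi'|+\epsilon^5\chi_S\big)\le C\epsilon\,(e_n+\chi_S).$$

Subtracting the two versions of (8) and using (7) gives

$$\Psi(\nu,\Gamma)-\Psi(\nu',\Gamma')=O(e_n+\epsilon\chi_S).$$

Apply this first to single raters and then to pairs. The derivatives of $\Psi$ in $\nu_u$ and in $\Gamma_{uv}$ are bounded below in those two cases, so $\chi_S=O(e_n)$.

Refine so that $(\nu_u-\nu_u')/e_n\to\dot\nu$ and $(\Gamma_{uv}-\Gamma_{uv}')/e_n\to\dot\Gamma$ for $u\ne v$. Since $g\to0$, we have $\nu_u\to\mu_0$ and $\Gamma_{uv}\to\rho$. Subtract the two versions of (8) again, divide by $e_n$, and let $n\to\infty$. The resulting identity holds for every size of $S$, so Lemma 4 and (5) give

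$$\dot\nu\,\xi+\dot\Gamma\,\frac{\xi^2+\mu_0\xi}{2\sigma^2}+\frac{\dot a}6\,\xi^3+\frac{\dot b}{24}\,\xi^4=0\qquad\text{for all }\xi.$$

Hence $\dot a=\dot b=0$, which contradicts $|\dot a|+|\dot b|\ge1$. □

*Proof of Theorem 2.* Take $k$ from Proposition 3 and $\tau=K^{-4/(1-\lambda)}$, so that $I\tau^2\ge K$. By Hoeffding's inequality, all empirical moments of order at most $k$ are within $\tau/(2k)$ of their means, except with probability $K^{-\omega(1)}$. Condition on such a sample. Then $\Delta_k(\theta,\hat\theta)\le\tau/k$.

Proposition 3 gives an exceptional set of $O(\log^3K)$ raters. Call $T$ *good* if it avoids this set and $D_T^2\ge\lambda K^\beta/(80\log^4K)$. By Lemma 3, $T$ is good with probability at least $0.8$ for large $K$.

For good $T$, Lemma 2 shows that the fitted and true laws of its votes differ in each class by at most $CK\tau^{1/4}=CK^{-\lambda/(1-\lambda)}$ in total variation. Under the fitted laws, the two error probabilities of $f_T$ sum to the fitted overlap. So the true error of $f_T$ is at most the true overlap of $T$ plus $CK^{-\lambda/(1-\lambda)}$. By Proposition 2, and since $\psi\le\lambda/(1-\lambda)$, this is at most $K^{-\psi+o(1)}$.

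Whenever the final rule errs, good subpanels of total probability at least $0.3$ also err. Markov's inequality completes the proof. □

### A.7 Proof of Theorem 3

Let $E_n$ be a block and let $j_n\notin E_n$ be one further rater. Refine so that the means of $j_n$ converge to $\eta_d$ and its correlations with the block converge to $r$, and likewise under $\theta_n'$. Positive semidefiniteness gives $r^2\le\rho$. In the limit, within each class, $(z_j,V)$ is jointly normal with covariance $r$ and is independent of the $\varepsilon_u$.

**Lemma 6** (One further rater).

*(a) If $\mu_0<\mu_1$ and the moments agree to order $o(1)$, then $\eta_d=\eta_d'$ for both $d$.*

*(b) Suppose $e_n\to0$, the moments agree to order $o(e_n)$, and $\|\theta_n-\theta_n'\|_\infty=O(e_n)$. Suppose also that the prevalences and the parameters of the block differ by $o(e_n)$. If $\mu_1-\mu_0\ne r(\eta_1-\eta_0)$, then after refining the means of $j_n$ differ by $o(e_n)$.*

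*Proof.* (a) The block has the same limit under both sequences, by Lemma 5(a). The limiting moments $E[y_jF(V)^l]$ agree, so by Lemma 4 the transforms

$$E[y_je^{\xi V}]=\sum_dp_d\,e^{\mu_d\xi+\rho\xi^2/2}\,\Phi(\eta_d+r\xi)$$

agree. With $f_d(\xi)=\Phi(\eta_d+r\xi)-\Phi(\eta_d'+r'\xi)$, this says

$$p_0f_0(\xi)+p_1e^{(\mu_1-\mu_0)\xi}f_1(\xi)=0.\tag{9}$$

Let $\mathcal E$ be the linear span of the functions $e^q$, with $q$ a real polynomial of degree at most two. The derivatives of $f_0$ and $f_1$ lie in $\mathcal E$. Differentiating (9) shows that $f_1\in\mathcal E$, and then (9) shows that $f_0\in\mathcal E$.

By linear independence over the polynomials, an element of $\mathcal E$ whose derivative lies in $\mathcal E$ involves only exponents of degree at most one. Since $f_0$ and $f_1$ are bounded on $\mathbb R$, they are constant. By (9), both are zero. Setting $\xi=0$ gives the claim.

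(b) Refine so that the differences in the means of $j_n$ and in its correlations with the block, divided by $e_n$, converge to $\dot\eta_d$ and $\dot r$. In class $d$, the derivatives of $E[y_jF(V)^l]$ in $\eta_d$ and in $r$ are

$$\phi(\eta_d)\,E[F^l(V)\mid z_j=0]\qquad\text{and}\qquad\phi(\eta_d)\,E[(F^l)'(V)\mid z_j=0].$$

Given $z_j=0$, we have $V\sim\mathcal N(\mu_d-r\eta_d,\ \rho-r^2)$. Taylor's theorem and Lemma 4 give

$$\sum_dp_d\,\phi(\eta_d)\,(\dot\eta_d+\dot r\xi)\,e^{(\mu_d-r\eta_d)\xi}=0.$$

The two exponents differ by hypothesis, so $\dot\eta_0=\dot\eta_1=0$. □

*Proof of Theorem 3.* **Part (i).** Fix a rater $j$ and $s\in\{0,\delta_j\}$. Let $x$ be the vector with entries $x_u=\delta_u-s\rho_{uj}$. For large $K$,

$$|x|^2\ge\lambda\,x^\top R^{-1}x=\lambda(D^2-s^2)\ge\lambda\zeta K/2,\qquad|x_u|\le4M.$$

So a fixed positive fraction of the raters satisfy $|x_u|\ge\zeta_0$, where $\zeta_0=\sqrt{\lambda\zeta}/2$.

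Suppose (i) fails. Then there are $K_n\to\infty$ and $\theta_n,\theta_n'$ with $D^2(\theta_n)\ge\zeta K_n$ and $\|\theta_n-\theta_n'\|_\infty>n\Delta_n(\theta_n,\theta_n')$. Let $e_n$ be the largest difference in the prevalence or in a mean. By Lemma 1, for large $n$ we have $e_n>0$ and $\|\theta_n-\theta_n'\|_\infty=O(e_n)$, and the moments agree to order $o(e_n)$.

Let $j=j_n$ be a rater with the largest difference in a mean. Define

$$E_n=\{u\ne j:\delta_u\ge\zeta_0\},\qquad E_n^*=\{u\ne j:|\delta_u-\delta_j\rho_{uj}|\ge\zeta_0\}.$$

Both sizes tend to infinity. Refine both sets to blocks on which the correlations with $j$, and the parameter differences divided by $e_n$, also converge.

Lemmas 5(a) and 6(a), applied to $E_n$, give $e_n\to0$. By Lemma 5(b), the prevalences and the parameters of $E_n$ differ by $o(e_n)$.

The parameters of $E_n^*$ also differ by $o(e_n)$. If the two limiting class means of $E_n^*$ are distinct, this is Lemma 5(b). If they are equal, apply Lemma 6(b) to the block $E_n$ and one member of $E_n^*$. This shows that the common limits of the rescaled mean differences on $E_n^*$ are zero, and Lemma 1 then handles the correlations.

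Finally, apply Lemma 6(b) to the block $E_n^*$ and the rater $j_n$. Its last hypothesis holds by the definition of $E_n^*$. So the means of $j_n$ differ by $o(e_n)$. Hence $e_n=o(e_n)$, a contradiction.

**Part (ii).** Let $l$ be a large constant, and enlarge $K_0$ so that $K\ge l+2$. Apply Lemma 3 with $q=l/(2K)$. Since $P(|T|>l)\le1/2$ and the signal increases with $T$, some subpanel $T^*$ of size $l$ has signal at least $\zeta_1l$, where $\zeta_1=\lambda\zeta/160$. Choose $l$ large enough that part (i), with $\zeta_1/4$ in place of $\zeta$, applies to panels of size at least $l$.

By Hoeffding's inequality, with the stated probability all empirical moments of order at most $l+2$ have error at most $\eta=C\sqrt{(\log K)/I}$. We may assume that $\eta$ is below a small constant, since otherwise the claim is trivial. The estimator is as follows.

1. For each subpanel $T$ with $l\le|T|\le l+2$, find $\hat\theta_T\in\Theta_{|T|}$ whose moments are within $2\eta$ of the empirical ones.
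2. Let $\hat T$ be the subpanel of size $l$ with the largest fitted signal.
3. Read $\hat\pi$ from $\hat\theta_{\hat T}$, the means of rater $j$ from $\hat\theta_{\hat T\cup\{j\}}$, and $\hat\rho_{ij}$ from $\hat\theta_{\hat T\cup\{i,j\}}$.

There are $O(K^{l+2})$ fits. Each is a grid search over a convex body of fixed dimension, with Lipschitz moments given by integrals of fixed dimension. Each therefore takes time polynomial in $1/\eta$.

By part (i), $\hat\theta_{T^*}$ is within $C\eta$ of the truth. Its fitted signal is thus at least $3\zeta_1l/4$, and so is that of $\hat T$. Apply part (i) to $\hat T$ with the fitted parameter in the role of $\theta$. This shows that the true signal of $\hat T$ is at least $\zeta_1l/2$.

Every set $\hat T\cup\{i,j\}$ therefore has true signal at least $\zeta_1(l+2)/4$. By part (i) once more, every fit used in step 3 is within $C\eta$ of the truth.

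**Part (iii).** When $K\eta$ is small, $\hat R\succeq(\lambda/2)\mathrm{Id}$. By Lemma 2, the fitted and true joint laws of $(c,y)$ are within $CK\eta$ in total variation. The plug-in rule is optimal under the fitted law, so its true error exceeds $\mathsf{Err}(\theta)$ by at most twice that distance. □
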